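# EXACT MINIMAX DETECTION OF A GAUSSIAN STOCHASTIC SEQUENCE UNDER AN ENERGY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

A Gaussian random signal with $n$ independent components is observed in white Gaussian noise. Its variances are unknown, but their sum is at least $nR^2$. We ask when this alternative can be replaced, with no change at all in the minimax miss probability, by the $n$ signals that carry the whole energy in one coordinate. At false alarm probability $\alpha$ this is possible for every $n$ if $R^2\ge 9/\alpha$, and the minimax test is then explicit and unique. As $n\to\infty$, the replacement has a sharp threshold $R^2\sim 3\ln\ln n/(2\ln^2 n)$, whose second term involves a quantile of the Landau distribution. We also find the minimax miss probability up to a factor $1+o(1)$, uniformly over all energies.

## § 1. Introduction

**1. The problem.** For observations $\mathbf y=(y_1,\dots,y_n)$, $n\ge2$, consider the hypotheses
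$$
\mathcal H_0:\ y_i=\xi_i,\qquad \mathcal H_1:\ y_i=\sigma_i\eta_i+\xi_i,
$$
where all $\xi_i,\eta_i$ are independent $\mathcal N(0,1)$ variables. Write $\mathbf P_0$ and $\mathbf P_{\boldsymbol\sigma}$ for the distributions of $\mathbf y$. A test is given by the region $\mathcal A\subset\mathbb R^n$ in which $\mathcal H_0$ is accepted. It has level $\alpha$ if $\mathbf P_0(\mathcal A)\ge1-\alpha$. For a set $\mathcal E$ of vectors $\boldsymbol\sigma$ put
$$
\beta(\mathcal A,\mathcal E)=\sup_{\boldsymbol\sigma\in\mathcal E}\mathbf P_{\boldsymbol\sigma}(\mathcal A),\qquad
\beta(\alpha,\mathcal E)=\inf_{\mathbf P_0(\mathcal A)\ge1-\alpha}\beta(\mathcal A,\mathcal E).
$$

We study the case in which only a lower bound on the signal energy is known:
$$
\mathcal E=\Big\{\boldsymbol\sigma\ge\mathbf 0:\ \sum_{i=1}^n\sigma_i^2\ge S\Big\},\qquad S=nR^2>0 .
$$
Let $\mathcal E_1\subset\mathcal E$ consist of the $n$ *spikes*, that is, the permutations of $(\sqrt S,0,\dots,0)$. We call $\boldsymbol\sigma_0=(R,\dots,R)$ the *flat* signal.

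This is Example 3 of Burnashev [1]. It is shown there that a test based on $\max_i|y_i|$ has the same logarithmic asymptotics of the miss probability, $-\frac12\ln S$, on $\mathcal E$ as on $\mathcal E_1$. Our question is whether this reduction can be exact:
$$
\beta(\alpha,\mathcal E)=\beta(\alpha,\mathcal E_1). \tag{1}
$$
The exact reductions of [1] do not give (1). Coordinatewise monotonicity still leaves the whole simplex $\sum\sigma_i^2=S$, and comparison by geometric means leads towards flat signals rather than spikes.

**2. Earlier work.** The papers [2–4] describe when a set of covariances can be replaced by one point without changing $\lim n^{-1}\ln\beta$. For our set and fixed $R$ that limit is zero.

Detection of a stochastic signal known to occupy exactly one of $n$ channels goes back to Dobrushin [5], who obtained stable limit laws for the likelihood ratio. Deterministic signals in one channel are treated in [6, 7]. The detection boundary when a given fraction of the variances takes a common new value is found in [8]. For minimax problems with shifted means, see [9, 10]. To our knowledge, neither a minimax test nor the sharp asymptotics of $\beta(\alpha,\mathcal E)$ has been obtained when the energy may be distributed arbitrarily.

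**3. Results.** In § 2 we prove inequalities that allow energy to be moved between coordinates. In § 3 they give (1) for all $n\ge2$, $0<\alpha<1$ and $R^2\ge9/\alpha$. The minimax test is then
$$
\mathcal A_*=\{\mathbf y: W\le C\},\qquad W=\sum_{i=1}^ne^{\theta y_i^2/2},\qquad \theta=\frac S{1+S}, \tag{2}
$$
with $C$ determined by $\mathbf P_0(\mathcal A_*)=1-\alpha$.

In § 4 we find where (1) stops being true. Let $\Lambda$ have the Landau distribution, the stable law of index 1 with $\mathbf Ee^{-\lambda\Lambda}=\lambda^\lambda$ for $\lambda>0$. Its density is positive on the whole line. Define $\ell_\alpha$ by $\mathbf P(\Lambda>\ell_\alpha)=\alpha$, and put
$$
r_n(x)=\frac{3}{2\ln^2n}\big(\ln\ln n+\ell_\alpha+1-\ln2+x\big). \tag{3}
$$
For fixed $\alpha<1/2$ and $\varepsilon>0$ and large $n$, equality (1) holds for all $R^2\ge r_n(\varepsilon)$ and fails for all $R^2\le r_n(-\varepsilon)$.

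In § 5 we show that, uniformly in $R>0$,
$$
\beta(\alpha,\mathcal E)=(1+o(1))\max\left\{\Phi\Big(z_\alpha-R^2\sqrt{\tfrac n2}\Big),\ (1-\alpha)\min\Big(1,\frac2R\sqrt{\frac{\ln n}{\pi n}}\Big)\right\}, \tag{4}
$$
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Thus the spikes remain asymptotically least favorable down to $R^2\sim\sqrt{(\ln n)/n}$, far below the threshold (3). Two auxiliary estimates are proved in the Appendix.

Throughout, $L=\ln n$, $s_i=\sigma_i^2$ and $G_i=\xi_i^2/2$. The density of $G_i$ is $e^{-x}/\sqrt{\pi x}$, $x>0$. We write $F_{\mathcal A}(\mathbf s)$ for the probability of $\mathcal A$ when the $y_i$ are independent $\mathcal N(0,1+s_i)$ variables, allowing any $s_i>-1$. For the test (2) we abbreviate
$$
F=F_{\mathcal A_*},\qquad F_*=F(S,0,\dots,0).
$$

## § 2. Comparison of miss probabilities

**1. The Bayes test for the spikes.** The uniform prior on $\mathcal E_1$ has likelihood ratio $W/(n\sqrt{1+S})$. The Neyman–Pearson argument therefore turns (1) into a question about the single test (2).

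**Lemma 1.** *We have $\beta(\alpha,\mathcal E_1)=F_*$. For any set $\mathcal E'\supseteq\mathcal E_1$, the equality $\beta(\alpha,\mathcal E')=F_*$ holds if and only if $\mathbf P_{\boldsymbol\sigma}(\mathcal A_*)\le F_*$ for all $\boldsymbol\sigma\in\mathcal E'$. In that case $\mathcal A_*$ is the unique minimax test for $\mathcal E'$, up to null sets.*

*Proof.* By symmetry, $\beta(\mathcal A_*,\mathcal E_1)=F_*$. For every $\mathcal A$ of level $\alpha$,
$$
n\sqrt{1+S}\,[\beta(\mathcal A,\mathcal E_1)-F_*]\ \ge\ \mathbf E_0\big[(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal A_*})W\big]\ \ge\ \mathbf E_0\big[|W-C|\,\mathbf 1_{\mathcal A\triangle\mathcal A_*}\big].
$$
Since $\mathbf P_0(W=C)=0$, this proves the first assertion, sufficiency and uniqueness.

Conversely, suppose that $\beta(\mathcal A_k,\mathcal E')\to F_*$ for tests $\mathcal A_k$ of level $\alpha$. The same inequality gives $\mathbf P_0(\mathcal A_k\triangle\mathcal A_*)\to0$. By absolute continuity, $\mathbf P_{\boldsymbol\sigma}(\mathcal A_*)=\lim_k\mathbf P_{\boldsymbol\sigma}(\mathcal A_k)\le F_*$ for each $\boldsymbol\sigma\in\mathcal E'$. $\triangle$

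**2. Moving energy to the largest coordinate.** In this subsection $\mathcal A$ is any convex set that is invariant under sign changes of the coordinates and lies in the cube $\{\max_i y_i^2\le2M\}$. The region (2) is such a set, with $M=\theta^{-1}\ln C$. Put
$$
K(m)=\int_0^1e^{m(1-t^2)}dt,\qquad
h(s)=\sup_{w\ge1}\ \ln\Big(1+\frac{(1+s-w)_+}{wK(M/w)}\Big). \tag{5}
$$
The function $K$ is increasing and convex, with $K(0)=1$. Moreover,
$$
K(m)\le e^m\min\Big\{1,\sqrt{\frac{\pi}{4m}}\Big\},\qquad K(m/w)\le K(m)^{1/w}\quad(w\ge1), \tag{6}
$$
where the second bound is Jensen's inequality.

**Lemma 2.** *Let $f(s)$ be $F_{\mathcal A}$ as a function of one coordinate, the others being fixed. Then $f(s)$ is nonincreasing, $(1+s)f^2(s)$ is nondecreasing, and*
$$
f^2(s)\le e^{-h(s)}f^2(0),\qquad s\ge0 .
$$

*Proof.* Condition on the other observations. A section of $\mathcal A$ of positive length is an interval $\{y^2\le2m\}$ with $0<m\le M$, up to endpoints. So it is enough to treat
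$$
P(v)=\mathbf P(vG_1\le m)=2\sqrt{\frac m{\pi v}}\int_0^1e^{-mt^2/v}dt,\qquad v=1+s .
$$
Differentiation gives
$$
-\frac{d}{dv}\ln P^2(v)=\frac1{vK(m/v)}\in\Big[\frac1{vK(M/v)},\ \frac1v\Big],
$$
which proves both monotonicity statements. Since $K$ is convex and $K(0)=1$, the function $v(K(M/v)-1)$ is nonincreasing. Hence $vK(M/v)\le v-w+wK(M/w)$ for $v\ge w\ge1$. Integrating from $w$ to $v$, we get
$$
\frac{P^2(1)}{P^2(v)}\ge\frac{P^2(w)}{P^2(v)}\ge1+\frac{v-w}{wK(M/w)}.\qquad\triangle
$$

The first statement of Lemma 2 is contained in [1, Lemma 1]. All our tests are permutation invariant, so in bounding their miss probabilities on $\mathcal E$ we may and shall assume that
$$
s_i\ge0,\qquad \sum_{i=1}^ns_i=S,\qquad s_1=\max_is_i. \tag{7}
$$

Given $\delta>0$, let
$$
J=\{j\ge2:\ s_j>\delta\},\qquad T=s_1+\sum_{j\in J}s_j .
$$
Define $\mathbf s'$ by moving the energy of the coordinates in $J$ to the first coordinate. Thus $s_1'=T$, $s_j'=0$ for $j\in J$, and $s_i'=s_i$ otherwise.

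**Lemma 3.** *Suppose that a number $D$ satisfies*
$$
(2+\delta)e^{2M/(2+\delta)}\le D\le\frac{T}{1+\log_2(1+T)}.
$$
*Then $F_{\mathcal A}(\mathbf s)\le F_{\mathcal A}(\mathbf s')$.*

*Proof.* Taking $w=1+\delta/2$ in (5) gives $h(s_j)\ge\ln(1+s_j/D)$ for $j\in J$. By Lemma 2 it is enough to show that
$$
(1+s_1)\prod_{j\in J}(1+s_j/D)\ge1+T .
$$
If $s_1\ge D$, the left side is at least $(1+s_1)(1+(T-s_1)/D)\ge1+T$. If $s_1<D$, then every $s_j<D$, so $1+s_j/D\ge2^{s_j/D}$. The product is then at least $2^{T/D-1}\ge1+T$. $\triangle$

**3. Averaging the small coordinates.** The coordinates that Lemma 3 leaves in place will be handled by a known concavity property. It is a special case of the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [11].

**Lemma 4.** *The function $\ln F(e^{u_1}-1,\dots,e^{u_n}-1)$ is concave on $\mathbb R^n$.*

*Proof.* The variable $t_i=\ln|y_i|$ is distributed as $\ln|\xi_i|+u_i/2$. The density of $\ln|\xi_i|$ is proportional to $\exp(t-e^{2t}/2)$ and so is log-concave. In the variables $t_i$ the region (2) is convex. The claim follows from Prékopa's theorem [12] that marginals of log-concave functions are log-concave. $\triangle$

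## § 3. Equality (1) for every $n$

Assume that $R^2\ge9/\alpha$. Then $n/\alpha\le S/9$ and $S\ge18$.

**1. A bound for the critical value.** Let $M=\theta^{-1}\ln C$. If $W>C$, then $\sum_i\min\{e^{\theta y_i^2/2}/C,1\}\ge1$. Therefore
$$
\alpha\le n\,\mathbf E\min\{e^{\theta(G_1-M)},1\}\le n\Big(2\sqrt{M/\pi}\,e^{-\theta M}+e^{-M}\Big).
$$
Multiplying by $K(M)$ and using (6), we obtain
$$
\alpha K(M)\le n\big(e^{(1-\theta)M}+1\big)=n\big(C^{1/S}+1\big).
$$
Since $\mathbf E_0W=n\sqrt{1+S}$, Markov's inequality gives $C\le n\sqrt{1+S}/\alpha\le S^2/9\le e^{S/5}$. Thus $C^{1/S}<5/4$, and
$$
K(M)\le S/4,\qquad 2K(M/2)\le\sqrt S. \tag{8}
$$

**2. Comparison with a spike.** Let $\mathbf s$ satisfy (7). By Lemma 2 and the inequality $(1+S)/(1+s_1)\le S/s_1$,
$$
F^2(\mathbf s)\le F_*^2\,\frac S{s_1}\exp\Big\{-\sum_{i\ge2}h(s_i)\Big\}.
$$
So it suffices to prove that
$$
\sum_{i\ge2}h(s_i)\ge\ln(S/s_1). \tag{9}
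$$

If $s_1\ge S/4$, take $w=1$ in (5). By (8), $h(s_i)\ge\ln(1+s_i/s_1)$. Then (9) follows from $\prod_{i\ge2}(1+s_i/s_1)\ge S/s_1$.

If $s_1<S/4$, take $w=2$ and put $m=\max\{s_1,\sqrt S\}$. By (8),
$$
h(s_i)\ge\ln\Big(1+\frac{(s_i-1)_+}m\Big)\ge\frac{s_i-1}m\ln2 ,
$$
and hence
$$
\frac1{\ln2}\sum_{i\ge2}h(s_i)\ge\frac{S-s_1-n}m\ge\frac{8S}{9m}-1 .
$$
When $m=s_1$, inequality (9) follows because $8x/9-1\ge\log_2x$ for $x\ge4$. When $m=\sqrt S$, the right side is at least $\frac83\sqrt n-1\ge\log_2n\ge\log_2(S/s_1)$.

Together with Lemma 1, this proves the first result.

**Proposition 1.** *Let $n\ge2$, $0<\alpha<1$ and $R^2\ge9/\alpha$. Then (1) holds, the uniform distribution on the spikes is a least favorable prior on $\mathcal E$, and (2) is the unique minimax test.*

*Remark 1.* The exponent 2 in the definition of $\mathcal E$ is critical. Let $\mathcal E^{(q)}=\{\boldsymbol\sigma\ge\mathbf 0:\sum\sigma_i^q\ge S^{q/2}\}$. For $q\ge2$ we have $\mathcal E_1\subset\mathcal E^{(q)}\subseteq\mathcal E$, so (1) implies the same equality for $\mathcal E^{(q)}$.

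For $0<q<2$ that equality fails for all $n$, $\alpha$ and $S$. Indeed, take $\sigma_1=(S^{q/2}-t^q)^{1/q}$, $\sigma_2=t$ and the other coordinates zero. Compared with the spike, $s_1$ decreases by an amount of order $t^q$, while $s_2$ increases by $t^2$. The function $F$ is smooth, and $\partial F/\partial s_1<0$ by the proof of Lemma 2. Hence $F(\mathbf s)>F_*$ for small $t>0$, and Lemma 1 applies.

## § 4. The threshold for equality (1)

From now on $\alpha\in(0,1/2)$ is fixed and $n\to\infty$. Constants may depend on $\alpha$.

**1. Distribution of the statistic $W$.** Let $\gamma$ be Euler's constant, and put
$$
b=\frac n{\sqrt{\pi L}},\qquad \mu=L+\ln b+1-\gamma,\qquad p=2\sqrt{\frac L{\pi S}} .
$$
Stable limits for sums of random exponentials are classical [5, 6, 13]. We also need the far left tail under a small change of variance. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $N\in\{n-1,n\}$, let $x_n\to x\in\mathbb R$, and put*
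$$
a=1+\frac{3\kappa_n}{2L^2},\qquad Z=\frac1b\sum_{i=1}^Ne^{aG_i}-\mu .
$$

1) *If $\kappa_n\to\kappa\in\mathbb R$, then $\mathbf P(Z\le x_n)\to\mathbf P(\Lambda\le x-\kappa)$.*

2) *If $\kappa_n=\ln L+O(1)$, then $\ln\mathbf P(Z\le x_n)=-(1+o(1))e^{\kappa_n-x-1}$.*

Suppose that $S\ge L^3$. The estimates (10)–(13) below hold along every such sequence $S=S_n$, and hence uniformly in $S$.

A coordinate of variance $1+r$, $|r|\le1/2$, contributes to $W$ a term $e^{aG_i}$ with $a=\theta(1+r)$. This corresponds to $\kappa_n=\frac23L^2r+O(1/L)$. Taking $r=0$ in part 1, we find
$$
C=b(\mu+\ell_\alpha+o(1)),\qquad M=\theta^{-1}\ln C=L+O(\ln L). \tag{10}
$$
Let $W_N(r)=\sum_{i\le N}e^{\theta(1+r)G_i}$. For fixed $x$, part 2 and definition (3) give
$$
\ln\mathbf P\{W_N(r)\le C\}=-\Big(\frac{e^x}2+o(1)\Big)L\qquad\text{if } r=r_n(x)+o(L^{-2}). \tag{11}
$$

A coordinate of variance $1+S$ contributes a term $e^{SG_1}$. By independence,
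$$
\begin{aligned}
F(S,r,\dots,r)&\ge\mathbf P\{SG_1\le\ln(b/L)\}\ \mathbf P\{W_{n-1}(r)\le C-b/L\},\\
F(S,r,\dots,r)&\le\mathbf P\{SG_1\le\ln C\}\ \mathbf P\{W_{n-1}(r)\le C\}.
\end{aligned}\tag{12}
$$
The first factor in each line is $(1+o(1))p$. In particular, for $r=0$,
$$
\beta(\alpha,\mathcal E_1)=F_*=(1-\alpha+o(1))\,p,\qquad S\ge L^3. \tag{13}
$$

**2. Energies above the threshold.** Fix $\varepsilon>0$ and let $R^2\ge r_n(\varepsilon)$. By Proposition 1 we may assume that $R^2\le9/\alpha$, so that $\ln(1+S)\sim L$. Define
$$
\psi(u)=2\ln\frac{F_*}{F(S,e^u-1,\dots,e^u-1)} .
$$
By Lemmas 2 and 4, $\psi$ is nondecreasing and convex, and $\psi(0)=0$. We need two estimates for it.

First, (12), (13) and part 1 of Lemma 5 give
$$
\psi\Big(-\frac3{2L^2}\Big)\to2\ln\frac{1-\alpha}{\mathbf P(\Lambda\le\ell_\alpha+1)}<0 .
$$
By convexity there is a constant $c\in(0,1)$ such that, for large $n$,
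$$
\psi(u)\ge cL^2u,\qquad u\ge0. \tag{14}
$$
Second, (11)–(13) give $\psi(r_n(\varepsilon/2))\ge(e^{\varepsilon/2}+o(1))L$. Hence, for large $n$,
$$
\psi(u)\ge\ln(1+S),\qquad u\ge r_n(\varepsilon/2). \tag{15}
$$

Now let $\mathbf s$ satisfy (7), and form $T$ and $\mathbf s'$ with $\delta=L^{-1/2}$. Let $x=1-T/S$ be the fraction of the energy that stays in the small coordinates. Then
$$
u:=\frac1{n-1}\sum_{i\ge2}\ln(1+s_i')\ \ge\ (1-\delta)xR^2. \tag{16}
$$
Averaging over permutations of the last $n-1$ coordinates and using Lemma 4, we get
$$
F^2(S,s_2',\dots,s_n')\le e^{-\psi(u)}F_*^2. \tag{17}
$$

*Case $x>1-L^{-c/2}$.* Since $(\delta+L^{-c/2})\ln L\to0$, inequality (16) gives $u\ge r_n(\varepsilon/2)$ for large $n$. By Lemma 2, (17) and (15),
$$
F^2(\mathbf s)\le(1+S)F^2(S,s_2',\dots,s_n')\le(1+S)e^{-\psi(u)}F_*^2\le F_*^2 .
$$

*Case $x\le1-L^{-c/2}$.* Here $n/L^3\le T\le9n/\alpha$. By (10),
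$$
\frac{2M}{2+\delta}=L-\frac{\sqrt L}2+O(\ln L),
$$
so Lemma 3 applies with $D=ne^{-\sqrt L/3}$. Together with Lemma 2 and (17), it gives
$$
F^2(\mathbf s)\le F^2(\mathbf s')\le\frac{1+S}{1+T}\,e^{-\psi(u)}F_*^2\le\frac{e^{-\psi(u)}}{1-x}\,F_*^2 .
$$
By (14), (16) and (3), $\psi(u)\ge cx\ln L$ for large $n$. On the other hand, convexity of $-\ln(1-x)$ on $[0,1-L^{-c/2}]$ gives
$$
-\ln(1-x)\le x\,\frac{(c/2)\ln L}{1-L^{-c/2}}\le cx\ln L .
$$
Thus $F(\mathbf s)\le F_*$ in both cases, and (1) follows from Lemma 1.

**3. Energies below the threshold.** We show that the flat signal violates (1) in each of three ranges.

If $L^{-2}\le R^2\le r_n(-\varepsilon)$, then $F_*=n^{-1/2+o(1)}$ by (13). By monotonicity and (11),
$$
\mathbf P_{\boldsymbol\sigma_0}(\mathcal A_*)\ge n^{-e^{-\varepsilon}/2+o(1)}>F_* .
$$

If $L^3/n\le R^2\le L^{-2}$, then $F_*=O(1/L)$. By monotonicity and part 1 of Lemma 5,
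$$
\mathbf P_{\boldsymbol\sigma_0}(\mathcal A_*)\ge\mathbf P(\Lambda\le\ell_\alpha-2/3)+o(1)>F_* .
$$
In both ranges (1) fails by Lemma 1.

Finally, if $0<R^2<L^3/n$, Lemma 6 of the Appendix gives $\beta(\alpha,\mathcal E)=\beta(\alpha,\{\boldsymbol\sigma_0\})>\beta(\alpha,\mathcal E_1)$.

We have proved the following.

**Proposition 2.** *For every $\alpha\in(0,1/2)$ and $\varepsilon>0$ there is $n_0$ such that the following holds for $n\ge n_0$, with $r_n$ defined by (3).*

1) *If $R^2\ge r_n(\varepsilon)$, then $\beta(\alpha,\mathcal E)=\beta(\alpha,\mathcal E_1)$, and (2) is the unique minimax test for $\mathcal E$.*

2) *If $0<R^2\le r_n(-\varepsilon)$, then $\beta(\alpha,\mathcal E)>\beta(\alpha,\mathcal E_1)$.*

## § 5. Sharp asymptotics for all energies

Put
$$
U=S/\sqrt{2n},\qquad \beta_1=\Phi(z_\alpha-U),\qquad \beta_2=(1-\alpha)\min\{1,p\}.
$$
Then (4) says that $\beta(\alpha,\mathcal E)\sim\max\{\beta_1,\beta_2\}$.

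We use Cramér's moderate deviation theorem for independent summands satisfying Bernstein's condition [14, Ch. 3], in the following form. Uniformly over $N\in\{n-1,n\}$, $1\le v_i\le5$ and $|x|\le5\sqrt L$,
$$
\mathbf P\Big\{\sum_{i=1}^Nv_i(\xi_i^2-1)\le x\Big(2\sum_{i=1}^Nv_i^2\Big)^{1/2}\Big\}=(1+o(1))\Phi(x). \tag{18}
$$
In this range, changing $x$ by $O(1/L)$ multiplies $\Phi(x)$ by $1+o(1)$.

**1. Lower bound.** The Neyman–Pearson test against $\boldsymbol\sigma_0$ is the energy test $\{\sum y_i^2\le A\}$. By the Berry–Esseen inequality, $A=n+z_\alpha\sqrt{2n}+O(1)$. So (18) gives $\beta(\alpha,\{\boldsymbol\sigma_0\})\sim\beta_1$ for $U\le4\sqrt L$. For $U>4\sqrt L$ we have $\beta_1\le e^{-U^2/4}=o(\beta_2)$.

By (13), $\beta(\alpha,\mathcal E_1)\sim\beta_2$ for $S\ge L^3$. For $S<L^3$ we have $\beta_1\sim1-\alpha\ge\beta_2$. In all cases, therefore,
$$
\beta(\alpha,\mathcal E)\ge(1+o(1))\max\{\beta_1,\beta_2\}.
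$$

**2. Upper bound.** Combining a quadratic test with a maximum test is a familiar device [10, 15]. We take $M=L+\ln L$ and
$$
\mathcal B=\Big\{\mathbf y:\ \sum_{i=1}^ny_i^2\le A',\ \ \max_iy_i^2\le2M\Big\},\qquad A'=n+\Big(z_\alpha+\frac1L\Big)\sqrt{2n}. \tag{19}
$$
Under $\mathcal H_0$ the first condition fails with probability $\alpha-(\Phi'(z_\alpha)+o(1))/L$. The second fails with probability at most $ne^{-M}/\sqrt{\pi M}\le L^{-3/2}$. Hence $\mathcal B$ has level $\alpha$ for large $n$, and $\mathbf P_0(\mathcal B)\to1-\alpha$.

For $S<L^3$ this already gives $\beta(\mathcal B,\mathcal E)\le\mathbf P_0(\mathcal B)\sim\beta_1$. So let $S\ge L^3$, in which case $\beta_2=(1-\alpha)p$.

Let $\mathbf s$ satisfy (7), and form $T$ and $\mathbf s'$ with $\delta=4$. Then $S-T\le4n$. Put
$$
t=\frac{S-T}{\sqrt{2n}},\qquad Q=\mathbf P\Big\{\sum_{i\ge2}(1+s_i')\xi_i^2\le A'\Big\}.
$$
For $t\le4\sqrt L$ the sum has mean $n-1+t\sqrt{2n}$ and variance $2n+O(\sqrt{nL})$, so (18) gives $Q\sim\Phi(z_\alpha-t)$. For larger $t$, decreasing the $s_i'$ until $t=4\sqrt L$ shows that $Q\le n^{-2}$. Thus, uniformly in $\mathbf s$,
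$$
Q\le(1+o(1))\Phi(z_\alpha-t)+n^{-2}. \tag{20}
$$

Suppose first that $T\le\sqrt n/L$. Then $t\ge U-1/L$, and (20) gives
$$
F_{\mathcal B}(\mathbf s)\le Q\le(1+o(1))\beta_1+3n^{-2}.
$$
Here $S\le5n$, so $n^{-2}=o(\beta_2)$.

Suppose now that $T>\sqrt n/L$. Lemma 3 applies with $D=6(nL)^{1/3}$, and gives
$$
F_{\mathcal B}(\mathbf s)\le F_{\mathcal B}(\mathbf s')\le\mathbf P\{(1+T)G_1\le M\}\,Q\le2\sqrt{\frac M{\pi T}}\,Q=(1+o(1))\,p\sqrt{\frac ST}\,Q. \tag{21}
$$
There are three possibilities.

(a) $U\le\sqrt L/2$. Then (21) is at most $n^{-1/4+o(1)}$, while $\beta_1\ge n^{-1/8+o(1)}$.

(b) $U>\sqrt L/2$ and $t\le U/2$. Then $\sqrt{S/T}=(1-t/U)^{-1/2}\le e^{t/U}$. By log-concavity of $\Phi$, we have $\Phi(z_\alpha-t)\le(1-\alpha)e^{-c't}$, where $c'=\Phi'(z_\alpha)/(1-\alpha)$. Since $1/U<c'$ for large $n$, (20) and (21) give $F_{\mathcal B}(\mathbf s)\le(1+o(1))\beta_2$.

(c) $U>\sqrt L/2$ and $t>U/2$. Then $S\le8n$ and $S/T\le2UL\le8U^3$. Hence
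$$
\sqrt{S/T}\;Q\le\sqrt{8U^3}\,\big[2\Phi(z_\alpha-U/2)+n^{-2}\big]\to0,
$$
and $F_{\mathcal B}(\mathbf s)=o(\beta_2)$.

In every case $F_{\mathcal B}(\mathbf s)\le(1+o(1))\max\{\beta_1,\beta_2\}$, which matches the lower bound.

**Proposition 3.** *For fixed $\alpha\in(0,1/2)$, formula (4) holds as $n\to\infty$, uniformly in $R>0$. The test (19), which does not depend on $R$, has level $\alpha$ for large $n$ and satisfies*
$$
\sup_{R>0}\ \frac{\beta(\mathcal B,\mathcal E)}{\beta(\alpha,\mathcal E)}\to1 .
$$

*Remark 2.* Comparing the two terms in (4) gives, for each fixed $\varepsilon\in(0,1)$,
$$
\beta(\alpha,\mathcal E)\sim
\begin{cases}
\beta(\alpha,\{\boldsymbol\sigma_0\}), & R^2\le(1-\varepsilon)\sqrt{L/n},\\[2pt]
\beta(\alpha,\mathcal E_1), & R^2\ge(1+\varepsilon)\sqrt{L/n}.
\end{cases}
$$
So for $(1+\varepsilon)\sqrt{L/n}\le R^2\le r_n(-\varepsilon)$ the two sides of (1) are different, although their ratio tends to one. We have not determined the exact least favorable prior between the range of Lemma 6 and the threshold (3).

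## APPENDIX

**1. Proof of Lemma 5.** We first show that, uniformly for $|\kappa_n|\le2\ln L$ and $L^{-2}\le\lambda\le L^2$,
$$
\ln\mathbf Ee^{-\lambda Z}=\lambda\big(\ln\lambda-\kappa_n+o(1)\big). \tag{22}
$$
Put
$$
\tau=\ln\frac b\lambda=L+O(\ln L),\qquad \nu=1-\frac1a=\frac{3\kappa_n}{2L^2}+O\Big(\frac{\ln^2L}{L^4}\Big),\qquad q(t)=e^{-t}\big(1-e^{-e^t}\big),
$$
and let $\rho=1-\mathbf E\exp(-\lambda e^{aG_1}/b)$. The density of $aG_1$ is $e^{-z/a}/\sqrt{\pi az}$, so
$$
\frac{n\rho}\lambda=\sqrt{\frac La}\int_0^\infty q(z-\tau)\,e^{\nu z}z^{-1/2}\,dz. \tag{23}
$$
Write $q(t)=\mathbf 1_{\{t<0\}}+q_0(t)$. Then $|q_0(t)|\le e^{-|t|}$, and integration by parts gives
$$
\int_{-\infty}^\infty q_0(t)\,dt=\int_0^\infty\frac{1-e^{-y}-y\mathbf 1_{\{y<1\}}}{y^2}\,dy=1-\gamma .
$$
The contribution of $q_0$ to (23) is $1-\gamma+o(1)$. Indeed, the part $z<\tau/2$ is $O(Le^{-\tau/2})$, and dominated convergence in the variable $z-\tau$ applies to the rest. The contribution of the indicator is
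$$
\sqrt{\frac La}\Big(2\tau^{1/2}+\frac23\nu\tau^{3/2}+O(\nu^2\tau^{5/2})\Big)=L+\tau+\kappa_n+O\Big(\frac{\ln^2L}L\Big).
$$
Thus $n\rho=\lambda(\mu-\ln\lambda+\kappa_n+o(1))$. In particular $\rho=O(\lambda L/n)$, so $N\ln(1-\rho)=-n\rho+o(\lambda)$. This proves (22).

If $\kappa_n\to\kappa$, then (22) gives $\mathbf Ee^{-\lambda Z}\to\mathbf Ee^{-\lambda(\Lambda+\kappa)}$ for every $\lambda>0$. Convergence of moment generating functions on an open interval to that of a random variable implies convergence in distribution, even if the interval does not contain zero [16]. Part 1 follows, since the limit distribution is continuous.

For part 2 put $\lambda_n=e^{\kappa_n-x_n-1}$, which is of order $L$, and $X=x_n-Z$. By (22), for each fixed $t>0$,
$$
\lambda_n^{-1}\ln\mathbf Ee^{t\lambda_nX}\to g(t):=t\ln t-t .
$$
Markov's inequality with $t=1$ gives $\ln\mathbf P(X\ge0)\le-(1+o(1))\lambda_n$.

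For the reverse bound fix $t>1$, and tilt the law of $X$ by $e^{t\lambda_nX}$. Under the tilted law, $\lambda_n^{-1}\ln\mathbf Ee^{y\lambda_nX}\to g(t+y)-g(t)$ for $|y|<t$. Markov's inequality with small $y$ of either sign shows that $X\to g'(t)=\ln t>0$ in probability under that law. Returning to the original law, we obtain
$$
\liminf_{n\to\infty}\lambda_n^{-1}\ln\mathbf P(X\ge0)\ge g(t)-t\ln t=-t .
$$
Letting $t\downarrow1$ completes the proof. $\triangle$

**2. The energy test at small energies.** Related comparisons for weighted sums of gamma variables are given in [17].

**Lemma 6.** *For each $\alpha\in(0,1/2)$ there is $c_0>0$ such that, for large $n$ and $0<R^2\le c_0/\sqrt n$,*
$$
\beta(\alpha,\mathcal E)=\beta(\alpha,\{\boldsymbol\sigma_0\})>\beta(\alpha,\mathcal E_1).
$$

*Proof.* The energy test $\{\sum y_i^2\le A\}$ of § 5.1 is optimal against $\boldsymbol\sigma_0$. It is therefore enough to show that its miss probability is strictly smaller at every other point of the simplex $\sum s_i=S$. For such a point put
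$$
\chi^2=\sum_i\xi_i^2,\qquad V=\sum_i(s_i-R^2)\xi_i^2,\qquad Y=V/\chi^2,\qquad \Delta^2=\sum_i(s_i-R^2)^2 .
$$
Then $0<\Delta\le S$, and $Y$ is independent of $\chi^2$. The miss probability equals $\mathbf EH(1+R^2+Y)$, where $H(w)=\mathbf P(w\chi^2\le A)$. Note that $1+R^2+Y\ge1$.

From $\mathbf EV=0$, $\mathbf EV^2=2\Delta^2$ and $\mathbf EV^4\le60\Delta^4$ we get
$$
\mathbf EY=0,\qquad \mathbf EY^2=\frac{2\Delta^2}{n(n+2)},\qquad \mathbf E|Y|^3\le\frac{60^{3/4}\Delta^3}{n^3}.
$$

With $k=n/2$, $x=A/(2w)$ and $d(x)=x^ke^{-x}/\Gamma(k)$, differentiation gives
$$
H''(w)=-\frac{x-k-1}{w^2}\,d(x),\qquad H'''(w)=-\frac{(x-k-1)(x-k-2)-x}{w^3}\,d(x).
$$
By Stirling's formula, $d(x)\le\sqrt k\,e^{-(x-k)^2/(4k)}$ for $0<x\le2k$. Hence $\sup_{w\ge1}|H'''(w)|=O(n^{3/2})$.

Since $\alpha<1/2$, we have $z_\alpha>0$. If $w=1+R^2$ with $R^2\le z_\alpha/\sqrt{2n}$, then $(x-k)/\sqrt k\in[z_\alpha/3,\,2z_\alpha]$ for large $n$. There $d(x)$ is of order $\sqrt k$, so $H''(1+R^2)\le-c_1n$ with $c_1>0$.

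Taylor's formula now gives, with positive constants $c_2,c_3$,
$$
\mathbf EH(1+R^2+Y)-H(1+R^2)\le-\frac{\Delta^2}n\Big(c_2-c_3\frac\Delta{\sqrt n}\Big).
$$
Since $\Delta\le S\le c_0\sqrt n$, the right side is negative when $c_0$ is small enough. $\triangle$
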